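# Why do Odds Bound Odds?

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Chan and Darwiche says that changing one parameter of a belief network cannot move the log-odds of any query by more than it moves the log-odds of the parameter. The theorem was first proved by bounding a derivative and integrating, and later through a distance measure between distributions. In this paper, we give a proof of a few lines that needs neither. If $t$ is the odds of the parameter, the odds of the query is $(at+b)/(ct+d)$ with non-negative $a,b,c,d$. Multiplying $t$ by $r\ge 1$ therefore multiplies the numerator and the denominator by factors between $1$ and $r$, and the theorem follows. The argument also covers multi-valued variables and identifies the cases of equality.

## 1. Introduction

A belief network specifies a probability distribution by a directed acyclic graph and one conditional probability table (CPT) for each variable (Pearl, 1988). The entries of these tables, called parameters, are usually estimates. One would therefore like to know how far a query $Pr(y\mid\mathbf e)$ can move when a parameter is revised.

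Chan and Darwiche (2002a, Theorem 3.3) gave an answer that holds for every network: the relative change in the odds of the query is bounded by the relative change in the odds of the parameter. Suppose, for example, that a parameter is raised from .02 to .036, which multiplies its odds by about 1.83. A query whose value was .50 must then remain between .35 and .65, whatever the network and the evidence.

The original proof bounds the derivative of the query and integrates the resulting differential inequality. The shortest complete proof we know of in the literature uses a distance measure between the old and new distributions (Chan & Darwiche, 2002b, 2005). Another route goes through the geometry of hyperbolas (Renooij & van der Gaag, 2004).

We show that the theorem comes down to two observations:

1. the odds of a query has the form $(at+b)/(ct+d)$, where $t$ is the odds of the parameter and $a,b,c,d\ge0$;

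2. if $t$ is multiplied by $r\ge1$, then each of $at+b$ and $ct+d$ is multiplied by a number in $[1,r]$.

The first observation is the subject of Section 2. The second yields the theorem in Section 3, where we also record some consequences. Section 4 compares the argument with earlier ones and credits its ingredients, and Section 5 concludes. All proofs appear in Appendix A. They use nothing about belief networks beyond the definition.

## 2. The Odds of a Query

All variables have finitely many values. We write $\theta_{x|\mathbf u}$ for the parameter attached to value $x$ of variable $X$ and instantiation $\mathbf u$ of its parents. By definition, the probability of a complete instantiation is a product of parameters, one from each CPT. The probability of an event is a sum of such products. We write $\overline y$ for the event $Y\ne y$, so $Y$ need not be binary, and we define the odds of a query by

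$$O(y\mid\mathbf e)=\frac{Pr(y\mid\mathbf e)}{1-Pr(y\mid\mathbf e)}=\frac{Pr(y,\mathbf e)}{Pr(\overline y,\mathbf e)}.$$

Parameters cannot be varied in isolation, since they must sum to one. For a binary variable $X$, Chan and Darwiche vary a *meta parameter* $\tau=\tau_{x|\mathbf u}$, setting $\theta_{x|\mathbf u}=\tau$ and $\theta_{\overline x|\mathbf u}=1-\tau$. We need only the following property of this construction:

> As $\tau$ ranges over $[0,1]$, the table of $X$ remains a CPT and each of its entries is a linear (possibly constant) function of $\tau$. All other CPTs are fixed.

We call any $\tau$ with this property a meta parameter. This includes the proportional scheme for multi-valued $X$, where $\theta_{x|\mathbf u}=\tau$ and the other values of $X$ share $1-\tau$ in fixed proportions.

Let $Pr_\tau$ and $O_\tau$ denote probabilities and odds at a given value of $\tau$. For $0<\tau<1$, let

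$$t=\frac{\tau}{1-\tau}.$$

When $\tau=\tau_{x|\mathbf u}$, this is the odds $O(x\mid\mathbf u)$ of the parameter.

**Theorem 2.1** *For $0<\tau<1$, we have $Pr_\tau(y,\mathbf e)=(1-\tau)(at+b)$ and $Pr_\tau(\overline y,\mathbf e)=(1-\tau)(ct+d)$, where $a,b,c,d\ge0$ do not depend on $\tau$. Hence, when the latter probability is positive,*

$$O_\tau(y\mid\mathbf e)=\frac{at+b}{ct+d}.\tag{1}$$

The constants are the probabilities obtained at the two extreme settings of the parameter:

$$a=Pr_1(y,\mathbf e),\qquad b=Pr_0(y,\mathbf e),\qquad c=Pr_1(\overline y,\mathbf e),\qquad d=Pr_0(\overline y,\mathbf e).$$

Theorem 2.1 also settles the degenerate cases. Each of the two probabilities is either zero for all $0<\tau<1$ or positive for all $0<\tau<1$. A query equal to 0 or 1 therefore does not move, and any other query keeps positive, finite odds. We assume from now on that $0<Pr_\tau(y\mid\mathbf e)<1$. Like Chan and Darwiche (2002a, footnote 4), we exclude $\tau=0$ and $\tau=1$, where the log-odds of the parameter is infinite.

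## 3. The Bound on Query Changes

We can now state the main theorem. For $\tau=\tau_{x|\mathbf u}$ with $X$ binary, it is exactly Theorem 3.3 of Chan and Darwiche (2002a).

**Theorem 3.1** *Let a meta parameter change from $\tau$ to $\tau'$, both in $(0,1)$. Let $t,t'$ be its old and new odds, and let $O,O'$ be the old and new odds of $y$ given $\mathbf e$. Then*

$$\frac{t}{t'}\le\frac{O'}{O}\le\frac{t'}{t}\quad\text{if }\tau'\ge\tau,\qquad\qquad\frac{t'}{t}\le\frac{O'}{O}\le\frac{t}{t'}\quad\text{if }\tau'\le\tau.$$

*In both cases, $|\ln O'-\ln O|\le|\ln t'-\ln t|$.*

No assumption is made about the graph, the evidence, or the other parameters, which may be zero.

**Example 3.1** *In the fire network of Chan and Darwiche (2002a, Section 4.1), take the query $Pr(\mathit{fire}\mid \mathit{smoke},\overline{\mathit{report}})$ and the parameter $\tau=Pr(\mathit{smoke}\mid\overline{\mathit{fire}})$. Here $a=b\approx.003165$, $c\approx.9684$ and $d=0$. Raising $\tau$ from .003 to .01 multiplies $t$ by $r\approx3.357$. The numerator of Equation 1 grows by a factor of about 1.007, and the denominator by the full factor $r$. The odds of the query is thus multiplied by .300, just above the lower bound $1/r\approx.298$.*

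The proof also shows when the bound is attained.

**Corollary 3.1** *If $\tau'\ne\tau$, then $|\ln O'-\ln O|=|\ln t'-\ln t|$ if and only if $b=c=0$ or $a=d=0$.*

Equality thus holds exactly when, within the evidence, one extreme setting of the parameter rules out $y$ and the other rules out $\overline y$. This happens, for example, when $X$ is a root and the query is about $x$ itself.

The derivative bound on which the original proof rests (Chan & Darwiche, 2002a, Theorem 3.1) now becomes a consequence.

**Corollary 3.2** *With $p=Pr_\tau(y\mid\mathbf e)$, we have $\displaystyle\left|\frac{\partial p}{\partial\tau}\right|\le\frac{p(1-p)}{\tau(1-\tau)}$.*

Finally, Theorem 3.1 implies the known bound for arbitrary changes to a CPT. When only the parameters for one parent instantiation change, this is the bound announced in footnote 8 of Chan and Darwiche (2002a).

**Corollary 3.3** *Replace the CPT $\Theta$ of $X$ by a CPT $\Theta'$ with the same zero entries. Let $m$ and $M$ be the least and greatest of the ratios $\theta'_{x|\mathbf u}/\theta_{x|\mathbf u}$ over the non-zero entries. Then $|\ln O'-\ln O|\le\ln M-\ln m$.*

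## 4. What the Proof Does (Not) Need

### 4.1 Earlier Proofs

The original proof starts from a closed form for the derivative of a query. It bounds this form by a chain of probability inequalities, separates variables, and integrates for each side of the bound and each direction of change. Our proof has no calculus, and one pair of inequalities gives both sides.

The main point of comparison is the proof through the distance measure

$$D(Pr,Pr')=\ln\max_\omega\frac{Pr'(\omega)}{Pr(\omega)}-\ln\min_\omega\frac{Pr'(\omega)}{Pr(\omega)},$$

where $\omega$ ranges over complete instantiations (Chan & Darwiche, 2002b, 2005; see also 2004). That proof has three parts. It shows that $D$ bounds the log-odds change of every query. It then shows that, if $Pr(\mathbf u)>0$, the distance between the two networks equals the distance between the old and new distributions of $X$ given $\mathbf u$. Finally, it evaluates this local distance. A convention is needed for instantiations of probability zero.

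Those results serve other purposes too, so it is fair to trim the argument to what a single parameter requires. For $\tau'>\tau$, one must still do the following:

1. sort the complete instantiations into three classes, whose probabilities are multiplied by $\tau'/\tau$, $(1-\tau')/(1-\tau)$ and $1$;
2. determine the greatest and least of these factors;
3. sum the resulting inequalities over the events $y,\mathbf e$ and $\overline y,\mathbf e$, and divide;
4. recognize the quotient of the two extreme factors as $t'/t$.

Our proof shares the division in the third step, and replaces everything else by the linearity of $Pr_\tau$. It has no classes of instantiations and no extreme ratios, and $t'/t$ is the only factor that ever appears. The network is used once, before any change is considered, and the rest concerns four non-negative numbers. The saving over this trimmed argument is necessarily modest, since both are short. Our claim of simplicity concerns Theorem 3.1. For Corollary 3.3, the distance argument is at least as direct.

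Renooij and van der Gaag (2004, Proposition 3.1) view the query as a hyperbola in $\tau$ and enclose it between an increasing and a decreasing hyperbola. They state the enclosure without a derivation, compute the constants of the two curves, and note that the result is equivalent to the odds bound. In odds coordinates, their curves are $O=\text{const}\cdot t$ and $O=\text{const}/t$, the two cases of Corollary 3.1.

### 4.2 Origins of the Ingredients

Neither ingredient of our proof is new by itself. It is well known that probabilities are linear in a parameter, so that a query is a quotient of linear functions (Castillo, Gutiérrez, & Hadi, 1997; Coupé & van der Gaag, 2002). Leonelli, Görgen, and Smith (2015) stress that much of sensitivity analysis rests on this multilinearity. Renooij and van der Gaag (2005) constrain the constants of the quotient by requiring its values at $\tau=0$ and $\tau=1$ to lie in $[0,1]$, which corresponds to our $a,b,c,d\ge0$.

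The inequality for $(at+b)/(ct+d)$ is the $2\times2$ case of the classical fact that non-negative linear maps do not expand Hilbert's projective metric (Birkhoff, 1957). It is also familiar from the analysis of belief propagation (e.g., Mooij & Kappen, 2007). The proof of Corollary 3.3 borrows the construction that defines Hilbert's metric: extend a segment until it meets the boundary.

Our contribution is the derivation. Once both the query and the parameter are written as odds, the classical inequality can be checked on sight, and it is already the theorem.

## 5. Conclusion

We have given a short proof that the log-odds change of a query is bounded by the log-odds change of a parameter. The odds of a query is a quotient of two quantities, neither of which decreases with the odds of the parameter or grows faster than proportionally to it. This accounts for the bound, for its cases of equality, and for the derivative bound from which it was first obtained.

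## Appendix A. Proofs

**Theorem 2.1** *For $0<\tau<1$, we have $Pr_\tau(y,\mathbf e)=(1-\tau)(at+b)$ and $Pr_\tau(\overline y,\mathbf e)=(1-\tau)(ct+d)$ with constants $a,b,c,d\ge0$. Hence $O_\tau(y\mid\mathbf e)=(at+b)/(ct+d)$ when the latter probability is positive.*

**Proof** The probability of any event $\alpha$ is a sum of products, each with exactly one factor from the CPT of $X$. It is therefore linear in $\tau$, so

$$Pr_\tau(\alpha)=\tau\,Pr_1(\alpha)+(1-\tau)\,Pr_0(\alpha)=(1-\tau)\bigl(Pr_1(\alpha)\,t+Pr_0(\alpha)\bigr).$$

Apply this to the events $y,\mathbf e$ and $\overline y,\mathbf e$, and divide. $\square$

**Theorem 3.1** *If $\tau'\ge\tau$, then $t/t'\le O'/O\le t'/t$. If $\tau'\le\tau$, then $t'/t\le O'/O\le t/t'$. In both cases, $|\ln O'-\ln O|\le|\ln t'-\ln t|$.*

**Proof** Suppose $\tau'\ge\tau$, so that $t'=rt$ with $r\ge1$. Since $a,b\ge0$,

$$at+b\;\le\;at'+b\;\le\;r(at+b),$$

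and likewise for $c,d$. By Equation 1, $O'/O$ is then a quotient of two numbers in $[1,r]$, so it lies in $[1/r,r]$. If $\tau'\le\tau$, exchange $\tau$ and $\tau'$. Taking logarithms gives the last statement. $\square$

This completes the proof of the main theorem. It remains to prove the corollaries.

**Corollary 3.1** *If $\tau'\ne\tau$, equality holds in the log-odds bound if and only if $b=c=0$ or $a=d=0$.*

**Proof** By symmetry, assume $r=t'/t>1$. A quotient of two numbers in $[1,r]$ equals $r$ exactly when the first is $r$ and the second is $1$. Here this means $at'+b=r(at+b)$ and $ct'+d=ct+d$, that is, $b=c=0$. In the same way, the quotient equals $1/r$ exactly when $a=d=0$. $\square$

**Corollary 3.2** *With $p=Pr_\tau(y\mid\mathbf e)$, we have $|\partial p/\partial\tau|\le p(1-p)/(\tau(1-\tau))$.*

**Proof** By Theorem 2.1, $p$ is differentiable on $(0,1)$. Divide the log-odds bound by $|\tau'-\tau|$ and let $\tau'\to\tau$. Since the derivative of $\ln(s/(1-s))$ is $1/(s(1-s))$, we get

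$$\frac{|\partial p/\partial\tau|}{p(1-p)}\le\frac1{\tau(1-\tau)}.\qquad\square$$

**Corollary 3.3** *If $\Theta$ is replaced by a CPT $\Theta'$ with the same zero entries, and $m,M$ are the least and greatest ratios of new to old non-zero entries, then $|\ln O'-\ln O|\le\ln M-\ln m$.*

**Proof** We may assume $\Theta'\ne\Theta$. In both tables the entries for each parent instantiation sum to one, so $0<m<1<M$. The tables

$$\Theta_1=\frac{\Theta'-m\Theta}{1-m},\qquad\Theta_0=\frac{M\Theta-\Theta'}{M-1}$$

have non-negative entries that sum to one for each parent instantiation, so they are CPTs. Hence the family $\Theta_s=s\Theta_1+(1-s)\Theta_0$, for $0\le s\le1$, defines a meta parameter. Put

$$\tau=\frac{1-m}{M-m},\qquad\tau'=M\tau.$$

Then $1-\tau=(M-1)/(M-m)$ and $1-\tau'=m(1-\tau)$, so both $\tau$ and $\tau'$ lie in $(0,1)$. Substituting gives

$$\Theta_\tau=\frac{(\Theta'-m\Theta)+(M\Theta-\Theta')}{M-m}=\Theta,\qquad\Theta_{\tau'}=\frac{M(\Theta'-m\Theta)+m(M\Theta-\Theta')}{M-m}=\Theta'.$$

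Since $t'/t=M/m$, Theorem 3.1 gives the result. $\square$
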